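# OPTIMAL LARGE DEVIATION RATES FOR M–ESTIMATORS IN HIGH–DIMENSIONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with $n$ observations, $p$ Gaussian covariates, $p/n\to\kappa\in(0,1)$, and i.i.d. errors with a known log-concave density. We ask how fast the probability of an estimation error larger than a fixed $r$ can tend to zero. We find an explicit exponential rate, positive exactly when $r$ exceeds a radius $r_*$, and a convex M–estimator, depending on $r$, which attains it. For every $r$, no estimator defined as the unique minimizer of a convex function of the residuals has a better rate. For $r$ in an explicitly defined interval $(r_*,r_c)$, which is never empty, no estimator of any kind has a better worst-case rate. Some restriction on $r$ is necessary: if the log-density is Lipschitz, $r$ is fixed and $\kappa$ is small, another estimator is strictly better. For radii in $(r_*,r_c)$ we obtain the smallest fixed-radius confidence balls with a prescribed exponential rate of non-coverage.

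*Key words and phrases:* M–estimators, large deviations, inaccuracy rate, high-dimensional regression, log-concave densities, minimax error exponent.

## 1. Introduction

We study how small the probability of a large estimation error can be made when there are many parameters, and whether an M–estimator achieves the minimum. Let

$$Y=X\beta+\varepsilon,\qquad \beta\in\mathbb R^p,$$

where $X$ is an $n\times p$ matrix with rows $x_i'$ and i.i.d. $N(0,1)$ entries. The coordinates of $\varepsilon$ are i.i.d., independent of $X$, with a known log-concave density $f$. We assume neither symmetry nor smoothness of $f$. For an estimator $T_n=T_n(X,Y)$ and $r>0$, put

$$\pi_n(T_n,r):=\sup_{\beta\in\mathbb R^p}\mathbb P_\beta\{|T_n-\beta|>r\}.$$

The exponential rate at which this quantity decreases is the inaccuracy rate of $T_n$.

For a fixed number of parameters there is a classical theory. Bahadur et al. (1979) bounded the inaccuracy rate of a consistent estimator by a Kullback–Leibler number. For equivariant estimators of a real location parameter, Sievers (1978) bounded it by the Chernoff information between two translates at distance $2r$. For log-concave densities this bound is attained by an M–estimator of Huber (1968), which depends on $r$; see also Kester and Kallenberg (1986). Van Parys and Zwart (2026) proved an analogous result for means over moment classes. Arcones (2006), our starting point, showed that under suitable conditions the solution of an estimating equation with kernel $h$ has rate function

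$$-\inf_{\lambda}\ln E[\exp(\lambda'h(\cdot,t))].\tag{1.1}$$

He determined when this function equals the Kullback–Leibler number for the maximum likelihood estimator, and he used it to construct confidence regions.

When $p/n\to\kappa\in(0,1)$, consistent estimation is impossible and these bounds no longer give the answer. The typical error of an M–estimator in this regime was found by El Karoui et al. (2013) and Donoho and Montanari (2016). Bean et al. (2013) found the convex loss with the smallest typical error, which we call $r_*$. Advani and Ganguli (2016) argued heuristically that optimized M–estimators match the Bayes mean squared error, and Barbier et al. (2019) computed Bayes errors rigorously. On the exponential scale, Maillard et al. (2020) and Asgari et al. (2025) applied the Kac–Rice formula to critical points of a given empirical risk; the latter deduce upper bounds on deviation probabilities. Bartolucci et al. (2026) studied large deviations of the training loss by the replica method. To our knowledge, the best possible inaccuracy rate has not been determined in this regime for any non-normal $f$.

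In Section 2 we define a convex loss $\rho_r$, a rate $I_\kappa(r)$ and a radius $r_c>r_*$, all through one-dimensional calculations. Let $\hat\beta_{n,r}$ be the M–estimator with loss $\rho_r$. The main result, in Section 3, is that for every log-concave $f$, every $\kappa\in(0,1)$ and every $r\in(r_*,r_c)$,

$$\lim_{n\to\infty}n^{-1}\ln\inf_{T_n}\pi_n(T_n,r)=\lim_{n\to\infty}n^{-1}\ln\pi_n(\hat\beta_{n,r},r)=-I_\kappa(r)<0,\tag{1.2}$$

where the infimum is over all estimators. For all $r$, the rate $I_\kappa(r)$ is optimal among unique minimizers of convex functions of the residuals. We also prove that (1.2) can fail without a restriction on $r$. We do not determine the optimal rate among all estimators for general $r\ge r_c$. Section 4 treats confidence regions, and Section 5 contains the proofs.

The loss is that of Bean et al. (2013), with the tolerance $r$ in place of $r_*$. The bound for all estimators does not come from comparing two parameter values. We construct a law for the data, at the same exponential cost as an error of $\hat\beta_{n,r}$, under which $\beta$ lies at distance about $r$ from $\hat\beta_{n,r}$ in a direction that the data do not reveal.

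We write $Z$ for a standard normal variable, $\phi_r$ for the $N(0,r^2)$ density, $\phi=\phi_1$, and $J(g)=\int (g')^2/g$ for the Fisher information. The interior of $\{f>0\}$ is $U$, and the variance of $f$ is $\sigma_f^2$. Real functions act on vectors coordinatewise. Limits are taken with $p/n\to\kappa\in(0,1)$.

## 2. The loss and the rate function

Fix $r>0$ and let $g_r=f*\phi_r$. Define

$$\rho(v)=\rho_r(v):=-\inf_{\lambda\in\mathbb R}\ln E[f(v+rZ)e^{\lambda rZ}]=\sup_{u\in\mathbb R}\Big\{-\ln g_r(u)-\frac{(u-v)^2}{2r^2}\Big\}.\tag{2.1}$$

**Lemma 2.1.** *The function $\rho$ is convex and lower semicontinuous. It is finite exactly on $U$, is smooth in $(r,v)\in(0,\infty)\times U$, and tends to $\infty$ at both ends of $U$. Let $\psi=\rho'$. For $v\in U$, the function*

$$L_v(z):=f(v+rz)\exp(\rho(v)+r\psi(v)z)$$

*is log-concave and integrable, and*

$$E[L_v(Z)]=1,\qquad E[ZL_v(Z)]=0,\qquad E[Z^2L_v(Z)]=1-a(v),\tag{2.2}$$

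*where $a(v):=r^2\psi'(v)/(1+r^2\psi'(v))\in(0,1)$.*

In particular $\psi'>0$. For $\tau>0$ let

$$\rho^\tau(u):=\min_v\Big\{\rho(v)+\frac{(u-v)^2}{2\tau^2}\Big\},\qquad \zeta(\tau)=\zeta_r(\tau):=\int_{\mathbb R}e^{-\rho^\tau(u)}\,du,$$

$$\nu_\tau(v):=\zeta(\tau)^{-1}e^{-\rho(v)-\tau^2\psi(v)^2/2}\,(1+\tau^2\psi'(v)),\qquad v\in U.$$

The rate function is

$$I(r)=I_\kappa(r):=\sup_{0<\tau\le r}\{\kappa\ln(\tau/r)-\ln\zeta_r(\tau)\}.\tag{2.3}$$

It is convex and nonincreasing in $\kappa$. At $\kappa=0$ it equals

$$I_0(r)=-\ln\int e^{-\rho}=-\ln E[\exp(rZ\psi(\varepsilon_1-rZ))],$$

which is the value of (1.1) for the loss $\rho$ at an error of length $r$.

**Lemma 2.2.** *(i) There is a unique $r_*>0$ with $r_*^2J(g_{r_*})=\kappa$, and $r_*^2\le\sigma_f^2\kappa/(1-\kappa)$.*

*(ii) $I$ vanishes on $(0,r_*]$, and it is continuous and strictly increasing on $[r_*,\infty)$.*

*(iii) For $r\ge r_*$, the supremum in (2.3) is attained at a unique $\tau=\tau(r)$. It is continuous in $r$, and $\tau(r_*)=r_*$. The function $\nu:=\nu_{\tau(r)}$ is a probability density, and*

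$$\tau^2\int\psi^2\,\nu=\int\frac{\tau^2\psi'}{1+\tau^2\psi'}\,\nu=\kappa.\tag{2.4}$$

Let $Z,Z_q$ be jointly normal standard variables with correlation $q$. For $r\ge r_*$ define

$$A_v(q):=E[L_v(Z)L_v(Z_q)],\qquad b(v):=\sup_{0<q<1}\frac{2\ln A_v(q)}{-\ln(1-q^2)},\qquad B(r):=\int b\,\nu.$$

Finally, let $r_c:=\inf\{r\ge r_*:B(r)\ge\kappa\}$.

**Lemma 2.3.** *(i) $B$ is continuous on $[r_*,\infty)$ and $B(r_*)<\kappa$. Hence $r_c>r_*$.*

*(ii) Suppose that $-\ln f\in C^2(\mathbb R)$ has second derivative at most $M$. Then $B(r)<\kappa$ whenever $r\ge r_*$ and $2Mr^2\le\sqrt\kappa$.*

## 3. Optimal large deviation rates

For $p<n$ let

$$\hat\beta_{n,r}:=\arg\min_{t\in\mathbb R^p}\sum_{i=1}^n\rho_r(Y_i-x_i't).$$

By Lemma 2.1, the minimizer exists and is unique a.s. We begin with a bound for finite samples.

**Theorem 3.1.** *For each $r>0$ there is $C=C(f,r)$ such that, for all $2\le p<n$,*

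$$\pi_n(\hat\beta_{n,r},r)\le Cn^{5/2}\exp(-nI_{p/n}(r)).$$

The next theorem covers M–estimators with strictly convex losses, and also criteria that are not sums over the observations.

**Theorem 3.2.** *Let $F_n:\mathbb R^n\to(-\infty,\infty]$ be convex and lower semicontinuous. Suppose that $t\mapsto F_n(Y-Xt)$ has a.s. a unique minimizer $T_n$. Then, for each $r>0$,*

$$\liminf_{n\to\infty}n^{-1}\ln\pi_n(T_n,r)\ge-I_\kappa(r).\tag{3.1}$$

*In particular, $n^{-1}\ln\pi_n(\hat\beta_{n,r},r)\to-I_\kappa(r)$ for each $r>0$.*

**Theorem 3.3.** *Suppose either that $r<r_c$, or that $r\ge r_*$ and $B(r)<\kappa$. Then (3.1) holds for every sequence of estimators $T_n$. Consequently,*

$$\lim_{n\to\infty}n^{-1}\ln\inf_{T_n}\pi_n(T_n,r)=-I_\kappa(r),$$

*and $\hat\beta_{n,r}$ attains this rate.*

The hypothesis on $r$ cannot simply be removed.

**Theorem 3.4.** *Suppose that $\ln f$ is Lipschitz on $\mathbb R$, and fix $r>0$. There is $\kappa_0>0$ such that, for each $\kappa\in(0,\kappa_0)$, some estimators $T_n$ satisfy*

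$$\limsup_{n\to\infty}n^{-1}\ln\pi_n(T_n,r)<-I_\kappa(r).$$

By a change of coordinates, these theorems also hold for rows $x_i\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, when the error is measured by $|\Sigma^{1/2}(T_n-\beta)|$. The estimator $\hat\beta_{n,r}$ does not use $\Sigma$.

*Example 1.* Let $f=\phi$. Then $\hat\beta_{n,r}$ is the least squares estimator, $\zeta(\tau)^2=(1+\tau^2)/(1+r^2)$, and $r_*^2=\kappa/(1-\kappa)$. For $r\ge r_*$,

$$2I(r)=\ln(1+r^2)-\kappa\ln r^2+\kappa\ln\kappa+(1-\kappa)\ln(1-\kappa).$$

This agrees with the exact law $\chi^2_p/\chi^2_{n-p+1}$ of the squared error. Here $b=(r^2/(1+r^2))^2$, so $r_c^2=\sqrt\kappa/(1-\sqrt\kappa)$. Least squares is minimax for every $r$ in this example, so the condition in Theorem 3.3 is not necessary in general.

*Example 2.* For the logistic density, Lemma 2.3 (ii) applies with $M=1/2$. Thus (1.2) holds for $r_*<r\le\kappa^{1/4}$, while $r_*=O(\kappa^{1/2})$ as $\kappa\to0$. Theorem 3.4 also applies. Hence, for small $\kappa$, a convex M–estimator is optimal far beyond the typical error, but not at all radii.

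*Example 3.* The double exponential and uniform densities are covered by Theorems 3.1–3.3. In the uniform case, $\rho_r$ is a smooth barrier function on $U$.

## 4. Confidence regions

Arcones (2006) proposed confidence regions whose size does not vanish and whose non-coverage probability is exponentially small. In the present model we can compare fixed-radius balls with arbitrary centers.

**Theorem 4.1.** *Let $r\in(r_*,r_c)$ and $\alpha=I_\kappa(r)$. The closed ball $C_n$ with center $\hat\beta_{n,r}$ and radius $r$ satisfies*

$$\limsup_{n\to\infty}n^{-1}\ln\sup_\beta\mathbb P_\beta\{\beta\notin C_n\}\le-\alpha.\tag{4.1}$$

*If other regions satisfy (4.1) and are contained in balls with data-dependent centers and nonrandom radii $r_n$, then $\liminf_n r_n\ge r$.*

## 5. Proofs

We use the following standard facts.

- **(F1)** A nonzero linear combination of independent variables with log-concave densities has a log-concave density. A log-concave density with variance $s^2$ is bounded by $1/s$, and it gives mass at least $1/e$ to each side of its mean (Lovász and Vempala, 2007).
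- **(F2)** If a law on $\mathbb R$ has density $e^{-V}$ with $V''\ge1$, then $\operatorname{Var}(w)\le E[(w')^2]$ for smooth $w$ (Brascamp and Lieb, 1976).

Throughout, $m=p-1$ and $\mathsf e_k$ is the $k$-th elementary symmetric polynomial.

**Proof of Lemma 2.1.** Let $\Lambda(\theta)=\ln\int e^{\theta x}f(x)\phi_r(x)\,dx$. With $\theta=\lambda+v/r^2$, completing squares gives

$$E[f(v+rZ)e^{\lambda rZ}]=e^{r^2\lambda^2/2}g_r(v+r^2\lambda)=\exp\Big(\Lambda(\theta)-\theta v+\frac{v^2}{2r^2}\Big).\tag{5.1}$$

This proves the equality in (2.1), and shows that $\rho(v)=\Lambda^*(v)-v^2/(2r^2)$, where $\Lambda^*$ is the convex conjugate.

The function $\Lambda$ is finite everywhere, and $\Lambda'$ is a diffeomorphism of $\mathbb R$ onto $U$. So $\rho$ is lower semicontinuous, smooth on $U$ and infinite elsewhere. Together with $\rho\ge-\ln g_r$, this shows that $\rho\to\infty$ at both ends of $U$.

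For $v\in U$, the infimum in (2.1) is attained where $\Lambda'(\theta)=v$, that is, at $\lambda=\psi(v)$. This gives the first two identities in (2.2). The third follows from $\psi'(v)=1/\Lambda''(\theta)-r^{-2}$ and $\Lambda''(\theta)=r^2E[Z^2L_v(Z)]$.

The function $L=L_v$ is log-concave and not constant. It is not monotone, because $E[ZL(Z)]=0$. Hence it decays exponentially at both ends, and $\{L>1\}$ is an interval with finite endpoints $z_1<z_2$. Therefore

$$E[Z^2L(Z)]-1=E[(Z-z_1)(Z-z_2)(L(Z)-1)]<0.\tag{5.2}$$

Thus $a(v)\in(0,1)$ and $\psi'>0$. □

Let $v_0$ be the minimizer of $\rho$. For $c>0$, the map $v\mapsto v+c\psi(v)$ is an increasing diffeomorphism of $U$ onto $\mathbb R$. Denote its inverse by $v_c(u)$. The minimum defining $\rho^\tau(u)$ is attained at $v_{\tau^2}(u)$. We will need the following lemma.

**Lemma 5.1.** *Each $\nu_\tau$ is a probability density, $\zeta(r)=1$, and*

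$$\frac{\tau\zeta'(\tau)}{\zeta(\tau)}=\tau^2\int\psi^2\,\nu_\tau=\int\frac{\tau^2\psi'}{1+\tau^2\psi'}\,\nu_\tau.\tag{5.3}$$

*This quantity is continuous and strictly increasing in $\tau$, tends to $0$ as $\tau\to0$, and equals $r^2J(g_r)$ at $\tau=r$. Moreover, for all $\sigma,\tau>0$,*

$$\int_Ue^{-\rho-\sigma^2\psi^2/2}(1+\sigma\tau\psi')\,dv\le\zeta(\tau).\tag{5.4}$$

*Proof.* The substitution $u=v+\tau^2\psi(v)$ turns $e^{-\rho^\tau(u)}du$ into $\zeta(\tau)\nu_\tau(v)\,dv$. By (5.1) with $\lambda=\psi(v)$, we have $e^{-\rho^r}=g_r$, so $\zeta(r)=1$. Also,

$$\partial_u\rho^\tau=\psi(v),\qquad \partial_\tau\rho^\tau=-\tau\psi(v)^2,\qquad \partial_u^2\rho^\tau=\frac{\psi'(v)}{1+\tau^2\psi'(v)}\in(0,\tau^{-2}).$$

The function $e^{-\rho^\tau}$ decays exponentially, locally uniformly in $\tau$. Differentiating under the integral and integrating by parts gives (5.3). The value at $\tau=r$ follows.

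Put

$$H_0(\tau)=\int e^{-\rho-\tau^2\psi^2/2}\,dv,\qquad H_1(\tau)=\tau\int e^{-\rho-\tau^2\psi^2/2}\psi'\,dv.$$

Then $\zeta=H_0+\tau H_1$, and $\zeta'=H_1$ by (5.3). Let $k=e^{-\rho\circ\psi^{-1}}$ on $\psi(U)$, and $k=0$ elsewhere. This function is bounded and unimodal with mode $0$, and

$$H_1(\tau)=\int e^{-y^2/2}k(y/\tau)\,dy.$$

So $H_1$ is bounded and nondecreasing, while $H_0$ is strictly decreasing. This gives the stated behavior of $\tau\zeta'/\zeta=\tau H_1/(H_0+\tau H_1)$. It also shows that $\zeta$ is convex. The left side of (5.4) is $\zeta(\sigma)+(\tau-\sigma)\zeta'(\sigma)$, so (5.4) follows. □

**Proof of Lemma 2.2.** Let $G=-\ln g_r=\rho^r$. By the last proof, $0<r^2G''<1$. We have $J(g_r)=\int g_rG''$, and the heat flow identity $dJ(g_r)/d(r^2)=-\int g_r(G'')^2$ (McKean, 1966). Hence

$$\frac{d}{d(r^2)}\big(r^2J(g_r)\big)=\int g_rG''(1-r^2G'')>0.$$

Next, $r^2J(g_r)=E[(E[Z\mid\varepsilon_1+rZ])^2]$. This conditional expectation has a bounded fourth moment, and its $L_1$ norm is at most $E[|Z|\,\|f(\cdot-rZ)-f\|_1]$. So $r^2J(g_r)\to0$ as $r\to0$. The Cramér–Rao inequality gives $r^2J(g_r)\ge r^2/(r^2+\sigma_f^2)$. This proves (i).

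Let $h(r,\tau)=\kappa\ln(\tau/r)-\ln\zeta_r(\tau)$, so that $h(r,r)=0$. By Lemma 5.1, if $r\le r_*$ then $h(r,\cdot)$ increases on $(0,r]$, and $I(r)=0$. If $r\ge r_*$, it increases strictly up to a point $\tau(r)\le r$ satisfying (2.4), and then decreases strictly. We have $\tau(r)=r$ only for $r=r_*$.

Write $e^{-\rho_r(v)}=\min_\lambda\int f(v+x)\phi_r(x)e^{\lambda x}dx$. Differentiating in $r$ gives $\partial_r\rho_r(v)=a(v)/r$. Consequently,

$$r\,\partial_rh(r,\tau)=\int a\,\nu_\tau-\kappa\in(-1,1).$$

So $h$ is jointly continuous, and $\tau(\cdot)$ and $I$ are continuous. If $\tau=\tau(r)<r$, then $a>\tau^2\psi'/(1+\tau^2\psi')$, and (2.4) gives $\partial_rh>0$. Hence $I$ is strictly increasing on $[r_*,\infty)$. □

The next lemma is a one-dimensional functional form of the Gaussian (B)-theorem of Cordero-Erausquin et al. (2004), with a supremum over translations. Such a version was proved for convex sets by Ammari (2026). We include a proof of the form we need, using the $L_2$ method of the former paper.

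**Lemma 5.2.** *Let $L$ be log-concave and integrable, with $E[L(Z)]=1$, $E[ZL(Z)]=0$ and $E[Z^2L(Z)]=1-a$. For $0<s\le1$, the function $L*\phi_{\sqrt s}$ has a unique maximizer, and its maximum is at most $s^{-a/2}$.*

*Proof.* First consider a law with a smooth density $e^{-V}$, $V''\ge1$. We claim that, for polynomials $g$,

$$\operatorname{Var}(g)\le\tfrac12\operatorname{Var}(g')+(Eg')^2.\tag{5.5}$$

For $w\in C_c^\infty$ put $\mathcal Dw=w'-V'w$. Integration by parts and (F2) give

$$E[(\mathcal Dw)^2]=E[(w')^2+V''w^2]\ge2\operatorname{Var}(w)+(Ew)^2.$$

By the Cauchy–Schwarz inequality,

$$|E[g\mathcal Dw]|=|\operatorname{Cov}(g',w)+Eg'\,Ew|\le\big(\tfrac12\operatorname{Var}(g')+(Eg')^2\big)^{1/2}\big(E[(\mathcal Dw)^2]\big)^{1/2}.$$

A function orthogonal to all $\mathcal Dw$ has zero distributional derivative. So the $\mathcal Dw$ are dense among the mean-zero functions of $L_2$, and (5.5) follows. By smoothing, (5.5) extends to any density proportional to $\phi$ times an integrable log-concave function.

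Let $H(y,s)=\ln(L*\phi_{\sqrt s})(y)$. It is concave in $y$, and $H_s=\frac12(H_{yy}+H_y^2)$. Let $y(s)$ be a maximizer. Let $W$ have density proportional to $L(y(s)+\sqrt s\,z)\phi(z)$, with cumulants $c_j$, and put $a_s=1-c_2$.

We have $c_1=0$, and $a_s>0$ by the argument for (5.2). At $(y(s),s)$,

$$H_y=0,\qquad H_{yy}=-a_s/s,\qquad H_{yyy}=c_3s^{-3/2},\qquad H_{yyyy}=c_4s^{-2}.$$

So $y(s)$ is unique and smooth, with $y'=-H_{yyy}/(2H_{yy})$. Along this curve,

$$\frac{d}{ds}H_{yy}=\tfrac12H_{yyyy}+H_{yy}^2-\frac{H_{yyy}^2}{2H_{yy}}.$$

Using $\operatorname{Var}(W^2)=c_4+2c_2^2$, we get

$$2s\,\frac{da_s}{ds}=2c_2-\operatorname{Var}(W^2)-\frac{c_3^2}{a_s}.$$

The right side is nonnegative, by (5.5) with $g(z)=z^2+(c_3/a_s)z$. Now $y(1)=0$, $H(0,1)=0$ and $a_1=a$. So $a_s\le a$ for $s\le1$. Integrating $\frac{d}{ds}H(y(s),s)=-a_s/(2s)$ finishes the proof. □

**Proof of Lemma 2.3.** (i) Let $h_k$ be the coefficients of $L_v$ in the orthonormal Hermite basis. By (2.2),

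$$A_v(q)=1+\sum_{k\ge2}h_k^2q^k,\qquad h_2^2=a(v)^2/2.\tag{5.6}$$

The ratio defining $b(v)$ is therefore nonnegative and continuous in $q$. It tends to $a(v)^2$ as $q\to0$ and to $0$ as $q\to1$. For $0<q<1$, Lemma 5.2 gives

$$A_v(q)=E\big[L_v(Z)\,(L_v*\phi_{\sqrt{1-q^2}})(qZ)\big]<(1-q^2)^{-a(v)/2}.$$

Hence $0\le b(v)<a(v)<1$. At $r=r_*$ we have $\tau=r$, so $B(r_*)<\int a\,\nu=\kappa$ by (2.4).

By dominated convergence, $r\mapsto L_v$ is continuous in $L_2(\phi)$. By (5.6), changing $(h_k)$ to $(\tilde h_k)$ changes $b$ by at most $2\sum|h_k^2-\tilde h_k^2|$. So $b(v)$ is continuous in $r$. The density $\nu$ is pointwise continuous in $r$, and hence continuous in $L_1$ by Scheffé's lemma. Thus $B$ is continuous.

(ii) Let $w=-\ln L_v$ and $k=Mr^2$, so that $0\le w''\le k\le1/2$. For $0\le s\le2$, let $E_s$ refer to the density proportional to $L_v^s\phi$. Put $\ell(s)=\ln E[L_v(Z)^s]$ and $\mu(s)=E_s[w']$.

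By (F2), $\operatorname{Var}_s(w')\le k^2$ and $\ell''=\operatorname{Var}_s(w)\le\mu^2+k^2$. Hence $|\mu'|=|\operatorname{Cov}_s(w',w)|\le k(\mu^2+k^2)^{1/2}$. Integration by parts and (2.2) give $\mu(1)=0$. So $|\mu|\le k\sinh k$ and $\ell''\le k^2\cosh^2k$ on $[0,2]$.

Since $\ell(0)=\ell(1)=0$, we get $\ell(2)\le k^2\cosh^2k$, and then $e^{\ell(2)}-1<2k^2$. By (5.6), $b(v)\le2(e^{\ell(2)}-1)<4k^2\le\kappa$. □

**Proof of Theorem 3.1.** By equivariance, take $\beta=0$. Let $\mathcal A=\{|\hat\beta_{n,r}|>r\}$. On $\mathcal A$, the minimizer of the criterion over $\{|t|\le r\}$ is $r\omega$ with $|\omega|=1$. Put

$$R=\varepsilon-rX\omega,\qquad \xi=\psi(R),\qquad D=\operatorname{diag}(\psi'(R_i)).$$

The optimality condition is $X'\xi=\mu\omega$ with $\mu>0$.

*Step 1: a formula of Kac–Rice type.* For fixed $X$, the error vector is the image of $R$ under the map

$$R\mapsto R+rXX'\psi(R)/|X'\psi(R)|.$$

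Its Jacobian is $\det(\mathrm{Id}_m+(r/\mu)X_\perp'DX_\perp)$, where $X_\perp$ is the restriction of $X$ to $\omega^\perp$. By the area formula and Fubini's theorem, for Borel $\mathcal R\subset U^n$,

$$\mathbb P\{\mathcal A,\,R\in\mathcal R\}\le\int_{\mathcal R}E_X\Big[\prod_if(R_i+rz_i)\,\det\Big(\mathrm{Id}_m+\frac r\mu X_\perp'DX_\perp\Big)\Big]dR,$$

where $\mu=|X'\xi|$, $\omega=X'\xi/\mu$ and $z=X\omega$.

For fixed $R$, the vector $X'\xi/|\xi|$ is standard normal and independent of the projection of $X$ on $\xi^\perp$. It follows that $z$ has density

$$c_m^{-1}(z'\xi/|\xi|)_+^m\prod_i\phi(z_i),\qquad c_m:=E[Z_+^m],$$

and that $\mu=z'\xi$. Independently of $z$, the $m$ columns of $X_\perp$ are independent standard normal vectors in $\xi^\perp$.

Let $d=(d_1,\dots,d_{n-1})$ be the eigenvalues of the compression of $D$ to $\xi^\perp$. They interlace those of $D$. Expanding in principal minors and using the Cauchy–Binet formula, we get, for every $c>0$ and given $z$,

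$$\Big(\frac\mu{|\xi|}\Big)^mE\det\Big(\mathrm{Id}_m+\frac r\mu X_\perp'DX_\perp\Big)=m!\Big(\frac r{|\xi|}\Big)^m\sum_{k=0}^m\frac{(\mu/r)^{m-k}}{(m-k)!}\,\mathsf e_k(d)\le m!\Big(\frac r{c|\xi|}\Big)^me^{c\mu/r}\prod_i(1+c\psi'(R_i)).$$

*Step 2: one range of values of $|\xi|$.* Fix $\tau\in(0,r]$ and $\sigma>0$. Take

$$\mathcal R_\sigma=\{R:m\le\sigma^2|\xi|^2\le m+1\},\qquad c=\sigma\tau,\qquad \lambda=\max(r,c/r).$$

On $\mathcal R_\sigma$ we have $|\xi|^{-m}\le\sigma^mm^{-m/2}e^{(m+1)/2}e^{-\sigma^2|\xi|^2/2}$. Stirling's formula gives $m!\,(e/m)^{m/2}/c_m\le C\sqrt m$. Also $e^{c\mu/r}\le e^{\lambda z'\xi}$, because $\mu>0$. After these bounds we integrate over all $(R,z)$, and the integral factorizes:

$$\mathbb P\{\mathcal A,\,R\in\mathcal R_\sigma\}\le C\sqrt m\,(r/\tau)^mS^n,$$

where

$$S:=\int_UE[f(v+rZ)e^{\lambda\psi(v)Z}]\,e^{-\sigma^2\psi(v)^2/2}(1+c\psi'(v))\,dv.$$

We claim that $S\le\zeta(\tau)$. If $c\le r^2$, then $\lambda=r$, the expectation equals $e^{-\rho(v)}$, and the claim is (5.4).

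If $c\ge r^2$, then (5.1) and the substitution $u=v+c\psi(v)$ give

$$S=\int g_r(u)\exp\big(-\tfrac12(\tau^{-2}-r^{-2})(u-v_c(u))^2\big)\,du.$$

The quantity $|u-v_c(u)|$ is nondecreasing in $c$. So $S$ is at most its value at $c=r^2$, which has already been bounded by $\zeta(\tau)$. Optimizing over $\tau$, we get for every $\sigma$

$$\mathbb P\{\mathcal A,\,R\in\mathcal R_\sigma\}\le C\sqrt n\,\exp(-nI_{p/n}(r)).\tag{5.7}$$

*Step 3: extreme values of $|\xi|$.* Let $\delta>0$ be small. If $|\xi|<\delta$, then $|R-v_0\mathbf 1|\le C\delta$, since $\psi'(v_0)>0$. Let $w$ be a unit vector orthogonal to the columns of $X$. Then $|w'\varepsilon-v_0w'\mathbf 1|\le C\delta$. By (F1), this has probability at most $C\delta$.

For large values, note that $\xi'(\varepsilon-R)=r\mu>0$. With $s_i=\operatorname{sign}(\xi_i)$, convexity gives

$$\delta\sum_i|\xi_i|\le\sum_i\xi_i(\varepsilon_i+s_i\delta-R_i)\le\sum_i\big(\rho(\varepsilon_i+s_i\delta)-\rho(v_0)\big).$$

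Symmetrizing in $Z$ in (2.1) gives

$$e^{-\rho(v)}\ge E\big[\sqrt{f(v+rZ)f(v-rZ)}\big]\ge\mathbb P\{r|Z|\le\delta\}\inf_{|x-v|\le\delta}f(x).$$

Hence $|\xi|\le Cn\delta^{-2}$ if $f\ge\delta$ on all the intervals $[\varepsilon_i-2\delta,\varepsilon_i+2\delta]$. Since $\{f\ge\delta\}$ is an interval, this condition fails with probability at most $n(\sqrt\delta\int\sqrt f+4\delta\sup f)$.

Take $\delta=\exp(-n(2I_0(r)+1))$. The two exceptional probabilities are at most $Cn\exp(-nI_0(r))$, and $I_0\ge I_{p/n}$. The remaining range $\delta\le|\xi|\le Cn\delta^{-2}$ is covered by $O(n^2)$ sets $\mathcal R_\sigma$. Now apply (5.7). □

Both lower bounds use the following change of measure. Fix $r>r_*$, a nondegenerate compact interval $K\subset U$, and $\eta\in(0,1/2)$. Let $\nu_K$ be $\nu$ conditioned on $K$. Let $\gamma$ be the law of an $n\times p$ matrix with i.i.d. $N(0,1)$ entries. Define a probability $Q$ as follows.

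1. The variables $R_1,\dots,R_n$ are i.i.d. with density $\nu_K$. Put $\xi=\psi(R)$ and $D=\operatorname{diag}(\psi'(R_i))$.
2. Independently, $t$ is uniform on the shell $\{(1-2\eta)r\le|t|\le(1-\eta)r\}$ of $\mathbb R^p$. Put $\omega=t/|t|$.
3. Given $(R,t)$, the matrix $\tilde X$, with rows $\tilde x_i'$, has density $\prod_iL_{R_i}(\tilde x_i'\omega)$ with respect to $\gamma$.
4. The matrix $X$ is obtained by projecting the columns of $\tilde X$ on $\xi^\perp$, and $\varepsilon=R+Xt$.

Write $\tilde z=\tilde X\omega$ and $z=X\omega$, and let $X_\perp$ be the restriction of $X$ to $\omega^\perp$. Given $(R,t)$, the $\tilde z_i$ are independent, with centered log-concave densities $L_{R_i}\phi$. They are independent of $X_\perp$, whose columns are independent standard normal vectors in $\xi^\perp$.

**Lemma 5.3.** *There is a random variable $W_n\ge0$ such that, for all Borel sets $A$,*

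$$\mathbb P\{(X,\varepsilon)\in A\}\ge E_Q[W_n\,1\{(X,\varepsilon)\in A\}].\tag{5.8}$$

*Given $\delta>0$, if $K$ is large enough and then $\eta$ is small enough,*

$$Q\{W_n\ge e^{-n(I(r)+\delta)}\}\to1.$$

*Proof.* Fix $X$ of rank $p$, and consider the map $(t,\xi)\mapsto Xt+\psi^{-1}(\xi)$ on $\mathbb R^p\times(\ker X'\cap\psi(U)^n)$. It is injective, since $t$ is the M–estimator computed from the image point. If the columns of $N$ form an orthonormal basis of $\ker X'$, its Jacobian is

$$|\det[X,D^{-1}N]|=\frac{\det(X'DX)}{\det(X'X)^{1/2}\det D}.$$

Let $\gamma_\xi$ be the image of $\gamma$ under projection of the columns on $\xi^\perp$. On the set $\{\operatorname{rank}X=p,\ \xi\ne0\}$ we have

$$\det(X'X)^{-1/2}\,d_{\ker X'}\xi\;\gamma(dX)=(2\pi|\xi|^2)^{-p/2}\,\gamma_\xi(dX)\,d\xi.$$

Indeed, both sides are the vague limit of $\prod_j\phi_h((X'\xi)_j)\,\gamma(dX)\,d\xi$ as $h\to0$. Since $d\xi=\det D\,dR$, inequality (5.8) holds with

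$$W_n=v_n\,\frac{\det(X'DX)}{(2\pi|\xi|^2)^{p/2}}\prod_i\frac{f(R_i+|t|z_i)}{\nu_K(R_i)L_{R_i}(\tilde z_i)},$$

where $v_n$ is the volume of the shell. We estimate these factors under $Q$.

*The determinant.* (For related concentration results, see Friedland et al., 2004.) The entries $\psi'(R_i)$ are bounded above and away from zero. By the Schur complement formula,

$$\det(X'DX)\ge\min_K\psi'\cdot\operatorname{dist}(z,\operatorname{span}X_\perp)^2\,\det(X_\perp'DX_\perp).$$

The span is a uniformly random $m$-dimensional subspace of $\xi^\perp$, independent of $z$. So the squared distance is of order $n$ in probability.

With $d$ as in the previous proof, the Cauchy–Binet formula gives

$$\det(X_\perp'DX_\perp)=\sum_{|S|=m}\det(G_S)^2\prod_{j\in S}d_j.$$

Here $G_S$ is the submatrix with rows $S$ of an $(n-1)\times m$ standard Gaussian matrix independent of $R$. Each $\det(G_S)^2$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_m$. Hence $E|\ln(\det(G_S)^2/m!)|=o(n)$. Jensen's inequality, with weights proportional to $\prod_{j\in S}d_j$, gives

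$$\ln\det(X_\perp'DX_\perp)\ge\ln(m!\,\mathsf e_m(d))-o_Q(n).$$

By Newton's inequalities, $k\mapsto\mathsf e_k(d)$ is log-concave. So there is $c>0$ for which $c^m\mathsf e_m(d)$ is the largest of the $n$ terms of $\prod_j(1+cd_j)=\sum_kc^k\mathsf e_k(d)$. Therefore $\mathsf e_m(d)\ge n^{-1}\inf_{c>0}c^{-m}\prod_j(1+cd_j)$. Interlacing, the law of large numbers and convexity in $\ln c$ now give

$$n^{-1}\ln\frac{\det(X'DX)}{m!}\ge\inf_{c>0}\Big\{\int\ln(1+c\psi')\,\nu_K-\kappa\ln c\Big\}-o_Q(1).\tag{5.9}$$

*The volume.* Let $M_K=\int\psi^2\nu_K$. By Stirling's formula, in probability,

$$n^{-1}\ln\frac{v_n\,m!}{(2\pi|\xi|^2)^{p/2}}\to\kappa\ln((1-\eta)r)+\frac\kappa2\ln\frac\kappa{eM_K}.\tag{5.10}$$

*The product.* With $\tau=\tau(r)$, for $v\in K$,

$$\nu_K(v)L_v(y)=\frac{f(v+ry)\,e^{r\psi(v)y-\tau^2\psi(v)^2/2}\,(1+\tau^2\psi'(v))}{\nu(K)\,\zeta(\tau)}.$$

By (2.2), $\xi'\tilde z=O_Q(\sqrt n)$. Hence $\max_i|z_i-\tilde z_i|=O_Q(n^{-1/2})$. Write $|t|=(1-s)r$ with $s\in[\eta,2\eta]$. Then

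$$R_i+|t|z_i=(1-s)(R_i+r\tilde z_i)+s\big(R_i+|t|(z_i-\tilde z_i)/s\big).$$

With probability tending to one, all the points in the last parenthesis lie in a fixed compact neighborhood of $K$ in $U$. Since $f$ is bounded and log-concave, it follows that

$$\ln f(R_i+|t|z_i)\ge\ln f(R_i+r\tilde z_i)-C_K\eta\qquad\text{for all }i.$$

Combining this with (5.9) and (5.10), we find that $n^{-1}\ln W_n$ is at least

$$\kappa\ln r+\frac\kappa2\ln\frac\kappa{eM_K}+\frac{\tau^2M_K}2+\ln(\nu(K)\zeta(\tau))+\inf_{c>0}\Big\{\int\ln\frac{1+c\psi'}{1+\tau^2\psi'}\,\nu_K-\kappa\ln c\Big\}-C_K'\eta-o_Q(1).$$

Let $K\uparrow U$. By (2.4), $M_K\to\kappa/\tau^2$. The integrand in the braces is bounded by $|\ln(c/\tau^2)|$. So the expression in braces converges pointwise to a strictly convex function of $\ln c$. By (2.4), this function is minimized at $c=\tau^2$, with value $-2\kappa\ln\tau$. The infima converge by convexity. The first five terms therefore tend to $\kappa\ln(r/\tau)+\ln\zeta(\tau)=-I(r)$. □

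**Proof of Theorem 3.2.** Take $\beta=0$, $\delta>0$ and $r_1>\max(r,r_*)$. Apply Lemma 5.3 at radius $r_1$, with $(1-2\eta)r_1>r$.

Let $A$ be the complement of the event that $s\mapsto F_n(\varepsilon-Xs)$ has a unique minimizer and that this minimizer has norm at most $r$. Then $\mathbb P(A)=\pi_n(T_n,r)$. We show that $Q(A)\ge1/e$.

Outside $A$, the function $d\mapsto F_n(R+Xd)$ has the unique minimizer $d=t-T_n$, and $d'\omega\ge|t|-r>0$. A lower semicontinuous convex function with a unique minimizer has compact level sets. So its infimum over $\omega^\perp$ is strictly larger than its minimum. Hence a positive multiple of $z$ belongs to

$$\mathcal C=\Big\{w\in\xi^\perp:\ \inf_yF_n(R+w+X_\perp y)<\inf_yF_n(R+X_\perp y)\Big\}.$$

Condition on $(R,t,X_\perp)$. The set $\mathcal C$ is then fixed and convex, and it does not contain $0$. So $\mathcal C\subset\{w:h'w\ge0\}$ for some nonzero $h\in\xi^\perp$. The variable $h'z=h'\tilde z$ is centered and log-concave. By (F1), it is negative with probability at least $1/e$, and then $A$ occurs.

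Lemma 5.3 gives $\liminf n^{-1}\ln\pi_n(T_n,r)\ge-I(r_1)-\delta$. Let $\delta\to0$ and $r_1\downarrow\max(r,r_*)$ to get (3.1). The last assertion follows from Theorem 3.1 and the continuity of $I_\kappa(r)$ in $\kappa$. □

**Proof of Theorem 3.3.** By Lemma 2.3, $B(r_1)<\kappa$ for all $r_1>\max(r,r_*)$ close enough to $\max(r,r_*)$. Apply Lemma 5.3 at such a radius $r_1$. Take $K$ so large that also $\int b\,\nu_K<\kappa$, and $\eta$ so small that

$$q_0:=\frac{(1-2\eta)r_1-r}{2r_1}>0.$$

We first show that, uniformly over measurable unit vectors $\hat\omega=\hat\omega(R,\tilde X)$,

$$Q\{\hat\omega'\omega\ge q_0\}\to0.\tag{5.11}$$

We use the second moment method for non-recovery of a planted direction, as in Banks et al. (2018) and Mondelli and Montanari (2019).

Fix $R$. Let $d\omega$ be the uniform probability on the sphere, and put

$$\Gamma_\omega=\prod_iL_{R_i}(\tilde x_i'\omega),\qquad S=\int_{\{\hat\omega'\omega\ge q_0\}}\Gamma_\omega\,d\omega.$$

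The conditional probability of the event in (5.11) is $E_\gamma[S]$. We have

$$q_0^2S^2\le\Big|\int_{\{\hat\omega'\omega\ge q_0\}}\omega\,\Gamma_\omega\,d\omega\Big|^2\le\frac{q_0^2}2S^2+\iint_{\{\omega_1'\omega_2\ge q_0^2/2\}}\Gamma_{\omega_1}\Gamma_{\omega_2}\,d\omega_1\,d\omega_2.$$

If $q=\omega_1'\omega_2\in(0,1)$, then

$$E_\gamma[\Gamma_{\omega_1}\Gamma_{\omega_2}]=\prod_iA_{R_i}(q)\le(1-q^2)^{-\sum_ib(R_i)/2}.$$

The density of $q$ is at most $\sqrt p\,(1-q^2)^{(p-3)/2}$. Therefore

$$(E_\gamma[S])^2\le E_\gamma[S^2]\le\frac{2\sqrt p}{q_0^2}\int_{q_0^2/2}^1(1-q^2)^{(p-3-\sum_ib(R_i))/2}\,dq.$$

Since $n^{-1}\sum_ib(R_i)\to\int b\,\nu_K<\kappa$, the right side tends to zero in probability. This proves (5.11).

Now let $T_n$ be any estimator. Draw $\beta$ from the prior $\Pi=N(0,n^2\mathrm{Id}_p)$, independently of the other variables. Under $Q\otimes\Pi$ we have $Y=X\theta+R$, where $\theta=\beta+t$. Thus

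$$T_n-\beta=t-d,\qquad d:=\theta-T_n(X,X\theta+R).$$

If $|T_n-\beta|\le r$, then $d'\omega\ge|t|-r$ and $|d|\le2r_1$. So $d'\omega/|d|\ge q_0$.

Because $|t|\le r_1$, the law of $(\theta,t,R,\tilde X)$ is within $r_1/n$ in total variation of the law in which $\theta\sim\Pi$ is independent of $(t,R,\tilde X)$. For fixed $\theta$, the vector $d$ is a function of $(R,\tilde X)$. Hence (5.11) yields $(Q\otimes\Pi)\{|T_n-\beta|>r\}\to1$.

Integrating (5.8) with respect to $\Pi$, we obtain

$$\pi_n(T_n,r)\ge\int\mathbb P_\beta\{|T_n-\beta|>r\}\,\Pi(d\beta)\ge(1-o(1))\,e^{-n(I(r_1)+\delta)},$$

uniformly in $T_n$. Let $\delta\to0$ and $r_1\downarrow\max(r,r_*)$, and use Theorem 3.1 for the reverse inequality. □

**Proof of Theorem 3.4.** Let $V=-\ln f$ be $M$-Lipschitz. Then so is $\rho^r=-\ln g_r$, and hence $|\psi|\le M$. The functions $\ln L_v$ are thus $2Mr$-Lipschitz, and the densities $L_v\phi$ are uniformly bounded. Their variances $1-a(v)$ stay away from zero, so $\psi'$ is bounded.

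Write $\hat\beta=\hat\beta_{n,r}$ and $R=Y-X\hat\beta$. Let $\tilde\omega=\tilde\omega(X,R)$ be a measurable maximizer of $\sum_i\ln f(R_i+rx_i'\omega)$ over unit vectors $\omega$. For $\eta\in(0,1/2)$ define the equivariant estimator

$$T_n=\hat\beta-\eta r\tilde\omega.$$

Take $\beta=0$, write $\hat\beta=\varrho\omega$ with $|\omega|=1$ and $\varrho\ge0$, and let $r_1=(1+\eta/4)r$. Expanding $|T_n|^2$ shows that $\{|T_n|>r\}\subset\mathcal A_1\cup\mathcal A_2$, where

$$\mathcal A_1=\{\varrho>r_1\},\qquad \mathcal A_2=\{|\varrho-r|\le\eta r,\ \omega'\tilde\omega\le1/2\}.$$

For unit vectors $\omega_1,\omega_2$, put $z=X\omega_1$, $y=X\omega_2$ and $v=\varepsilon-rz$. Define

$$S_1(\omega_1)=r\,z'\psi(\varepsilon-r_1z),\qquad S_2(\omega_1,\omega_2)=\frac r2(z+y)'\psi(v)+\frac12\sum_i\ln\frac{f(v_i+ry_i)}{f(\varepsilon_i)}.$$

Let $I_0=I_0(r)$. Choose $C_0$ so that $\mathcal G=\{\|X\|\le C_0\sqrt n\}$ has $\mathbb P(\mathcal G^c)\le e^{-n(I_0+1)}$ for all $p<n$. On $\mathcal G$, both $S_1$ and $S_2$ are $Cn$-Lipschitz, where $C$ depends only on $f$ and $r$.

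On $\mathcal A_1$, monotonicity of $\psi$ and $X'\psi(R)=0$ give $S_1(\omega)\ge0$. On $\mathcal A_2\cap\mathcal G$, the identity $X'\psi(R)=0$ and the definition of $\tilde\omega$ give $S_2(\omega,\tilde\omega)\ge-C\eta n$.

Next fix $\omega_1,\omega_2$. Almost surely, $Z\psi(\varepsilon_1-r_1Z)<Z\psi(\varepsilon_1-rZ)$. Hence $E[e^{S_1}]=e^{-n(I_0+c_1)}$ with $c_1=c_1(\eta)>0$. With $q=\omega_1'\omega_2$, we also have

$$E[e^{S_2}]=\Big(\int e^{-\rho(v)}E\big[\sqrt{L_v(Z)L_v(Z_q)}\big]\,dv\Big)^n.$$

The integral is continuous in $q\in[-1,1]$. By the Cauchy–Schwarz inequality it is at most $e^{-I_0}$, with equality only if $L_v(Z)=L_v(Z_q)$ a.s. for almost every $v$.

Equality is impossible for $|q|<1$, since $L_v$ is not constant. For $q=-1$ it requires $L_v$ to be even. This forces $2\psi(v)=V'(\infty)+V'(-\infty)$, which holds for at most one $v$. Therefore $E[e^{S_2}]\le e^{-n(I_0+c_2)}$ whenever $q\le3/4$, with $c_2>0$ independent of $\eta$.

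For $\delta\le1/8$, take a $\delta$-net of the sphere with at most $(3/\delta)^p$ points. Markov's inequality and a union bound give

$$\pi_n(T_n,r)\le e^{-nI_0}\Big(e^{-n}+(3/\delta)^pe^{-n(c_1-C\delta)}+(3/\delta)^{2p}e^{-n(c_2-C\eta-C\delta)}\Big).$$

Choose $\eta$, then $\delta$, and then $\kappa_0$, so small that the parenthesis decays exponentially for $\kappa<\kappa_0$. Since $I_0\ge I_\kappa(r)$, the theorem follows. □

**Proof of Theorem 4.1.** Theorem 3.1 gives (4.1). Suppose that other regions satisfy (4.1), and that $r_n\le r'$ along a subsequence for some $r'\in(r_*,r)$. Along this subsequence, the centers $T_n$ satisfy $\pi_n(T_n,r')\le e^{-n\alpha+o(n)}$. By Lemma 2.2, $I(r')<\alpha$. This contradicts Theorem 3.3. □
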